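# Polynomial-Time Approximation and Partial Optimality for Three-Dimensional Minimal Partitions with a Fixed Lipschitz Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal partition problem with Euclidean interface area on the unit cube of $\mathbb R^3$. The number of labels is fixed, as is a bound on the size and the Lipschitz constant of the data term. Under these assumptions a labeling within $\varepsilon$ of the optimal energy can be computed in time polynomial in $1/\varepsilon$. This yields a polynomial-time method for partial optimality. Every label it outputs is shared by all minimizers of the *continuous* problem, and as $\varepsilon\to0$ it labels almost every point at which all minimizers agree. Unless P = NP, both results fail for the anisotropic area of the voxel grid, already for three labels and one fixed Lipschitz bound. The algorithms use finitely many constants obtained by compactness, and their exponents are not explicit.

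## 1 Introduction

### 1.1 Problem Formulation

**Continuous model.** Let $\Omega=(0,1)^3$. A labeling $u\in BV(\Omega;\{1,\dots,k\})$ has chambers $E_i=\{u=i\}$. The minimal partition problem is to minimize

$$J(u)=\operatorname{Area}(u)+\sum_{i=1}^k\int_{E_i}W_i\,dx,\qquad \operatorname{Area}(u)=\frac12\sum_{i=1}^k\operatorname{Per}(E_i;\Omega).\tag{1.1}$$

Throughout, the integers $k\ge2$ and $\lambda\ge1$ are fixed. The data lie in the class $\mathcal W_\lambda$ defined by $|W_i|\le\lambda$ and $\operatorname{Lip}(W_i)\le\lambda$. Algorithms may evaluate $W$ at rational points to a requested accuracy.

Swoboda, Savchynskyy, Kappes and Schnörr [17] asked how to determine a set on which a relaxed solution is *persistent*, that is, agrees with a minimizer of (1.1). They regarded (1.1) as NP-hard and developed a method for its discretization. Here we find persistent labels for (1.1) itself.

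**Discrete model.** Replacing the area by its $\ell^1$ version gives

$$J_1(u)=\frac12\sum_{i=1}^k\sum_{d=1}^3|D_d\mathbf 1_{E_i}|(\Omega)+\sum_{i=1}^k\int_{E_i}W_i\,dx.\tag{1.2}$$

On labelings that are constant on the voxels of an $n\times n\times n$ grid, $J_1$ is the Potts model with six neighbors, uniform weights and locally averaged data. This is the grid discretization considered in [17].

### 1.2 Related Work and Contribution

**Convex relaxations.** For two labels, (1.1) has an exact convex relaxation [3]. For more labels the standard relaxations need not be tight [2], and rounding gives a constant-factor guarantee [13]. We obtain *arbitrary accuracy in polynomial time* on $\mathcal W_\lambda$. We know of no earlier result of this kind for three or more labels in three dimensions.

**Persistency methods.** The methods of Kovtun [11] and Kohli et al. [10], iterative pruning [17, 18] and maximum persistency [16] act on a finite graph. The strongest of them are maximal relative to a relaxed criterion. Our method concerns the continuous problem and *converges to the whole set on which its minimizers agree*.

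**Hardness.** The usual reductions for the Potts model [1, 4] place no bound such as $W\in\mathcal W_\lambda$ on the data. We show that the voxel model stays NP-hard under one fixed bound. For such data, *the hardness is caused by the anisotropy of the discretization*.

**Tools.** We rely on the regularity theory of Taylor [19] and David [5], in the form given by Leonardi and Maggi [15]. Lemma 3 below is a variant of their improved convergence theorem that needs no $C^{2,1}$ limit. Expressing tangential motion at a triple line through normal motion is an idea from [9, 6]. We also use paired calibrations [12], the density argument for fluid partitions [14], enumeration over a few nonconvex directions [20], and three-page layouts [7]. The central new step is Lemma 4. It gives coordinates, valid also at tetrahedral points, in which $J$ is convex up to finitely many directions.

### 1.3 Organization

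The paper contains

- a persistency criterion and a polynomial-time scheme for evaluating it, see Section 2,
- an algorithm whose output converges to the greatest persistent set, see Section 2,
- the contrasting hardness theorem for the voxel model, see Section 3.

All proofs are collected in Section 5.

### 1.4 Notation

Let $J^*=\min J$ and $r_0=1/(2k\lambda)$. Volume is denoted by $|\cdot|$ and open balls by $B(x,r)$. A radius is *dyadic* if it is a power of $1/2$. We write $\bar E_i$ for the support of the measure $\mathbf 1_{E_i}dx$. The *interface* of $u$ is the set of points lying in at least two of the $\bar E_i$.

**Definition 1.** *Let $A_l^*$ be the largest measurable set, up to null sets, on which every minimizer of $J$ equals $l$ almost everywhere. The* greatest persistent set *is $A^*=\bigcup_lA_l^*$.*

## 2 Persistency for the Continuous Problem

We test a label $l$ near a point $z$ by slightly rewarding all other labels there. For $r\le r_0$ and $0<\varepsilon\le1$ put

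$$J_{z,r,l}(u)=J(u)-\varepsilon\int_{\{u\ne l\}}(r-|x-z|)_+\,dx,\qquad d_r=\frac{r^4}{648k^3}.\tag{2.1}$$

**Lemma 1.** *If $J^*-\min J_{z,r,l}<\varepsilon d_r$, then every minimizer of $J$ equals $l$ almost everywhere on $B(z,r/3)\cap\Omega$.*

The data of $J_{z,r,l}$ lie in $\mathcal W_{\lambda+1}$. The criterion can therefore be evaluated by means of our main result.

**Theorem 1.** *For every fixed $k$ and $\lambda$ there is an algorithm which, given $W\in\mathcal W_\lambda$ and $\varepsilon\in(0,1]$, runs in time polynomial in $1/\varepsilon$. It returns $J^*$ up to an error $\varepsilon$, and a finite description of a labeling $u$ with $J(u)\le J^*+\varepsilon$.*

---

**Algorithm 1: Certifying labels of the continuous problem**

**Data:** $W\in\mathcal W_\lambda$, $\varepsilon\in(0,r_0]$

**Result:** a labeled set $A_\varepsilon\subset\Omega$

1. Set $A_\varepsilon=\varnothing$.
2. For every label $l$, every dyadic $r\in[\varepsilon,r_0]$ and every point $z$ of the grid of mesh $1/\lceil4/\varepsilon\rceil$ in $[0,1]^3$:
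   - Estimate $J^*$ and $\min J_{z,r,l}$ within $\varepsilon d_r/10$ by Theorem 1.
   - If the estimated difference is at most $3\varepsilon d_r/4$, add $B(z,r/3)\cap\Omega$ to $A_\varepsilon$ with label $l$.

---

**Definition 2.** *A point $x\in\Omega$ is* $\varepsilon$-determined *if there are a label $l$ and a dyadic $r\in[\varepsilon,r_0]$ such that every $u$ with $J(u)\le J^*+\varepsilon$ satisfies*

$$|\{u\ne l\}\cap B(x,2r)|\le\Big(\frac r{12k}\Big)^3.$$

**Theorem 2.** *For fixed $k$ and $\lambda$, Algorithm 1 runs in time polynomial in $1/\varepsilon$. For every $W\in\mathcal W_\lambda$:*

*(a) Every minimizer of $J$ agrees with the output almost everywhere on $A_\varepsilon$.*

*(b) $A_\varepsilon$ contains all $\varepsilon$-determined points.*

*(c) Almost every point of $A^*$ lies in $A_\varepsilon$ for all sufficiently small $\varepsilon$. In particular $|A^*\setminus A_\varepsilon|\to0$.*

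*Remark 1.* Theorem 2 needs neither a unique minimizer nor a tight relaxation. The speed of convergence in (c) depends on $W$. Suppose that $J(u)-J^*\ge c\,|\{u\ne u^*\}|^p$ for some minimizer $u^*$, some $c>0$ and some $p\ge1$. Then, by (b), only points within distance $O(\varepsilon^{1/(3p)})$ of the interface of $u^*$ remain unlabeled.

*Remark 2.* The algorithm of Theorem 1 contains a finite list of reference partitions, depending only on $k$ and $\lambda$. We prove that this list exists but give no procedure for finding it. The degree of the polynomial also depends on $k$ and $\lambda$. No practical efficiency is claimed.

## 3 Comparison with the Voxel Model

Euclidean area penalizes every oscillation of an interface. The area in (1.2) does not distinguish between monotone staircases with the same boundary. These ties can encode Boolean formulas.

**Theorem 3.** *There is a constant $\lambda_0$ with the following property for $k=3$. Given $n$ in unary and a piecewise polynomial $W\in\mathcal W_{\lambda_0}$, it is NP-hard to distinguish between*

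*(i) $J_1(u)=0$ for some labeling of the $n\times n\times n$ voxel grid, and*

*(ii) $J_1(u)\ge n^{-5}/16$ for every $u\in BV(\Omega;\{1,2,3\})$.*

*For such data it is also coNP-hard to decide whether a given voxel has the same label in all optimal voxel labelings. Unless P = NP, no algorithm has the properties in Theorem 1, or those in Theorem 2(a) and (b) in polynomial time, with $J_1$ in place of $J$.*

## 4 Conclusion and Outlook

With a fixed number of labels and a fixed Lipschitz bound, the three-dimensional minimal partition problem can be approximated in polynomial time. Its greatest persistent set can be exhausted by certified labels. Passing to the grid anisotropy makes the corresponding tasks intractable unless P = NP.

It remains open to make the constants explicit, to treat merely bounded data, and to handle dimensions above three.

## 5 Appendix

### 5.1 Density and Persistency

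Extend $W$ by even reflection to the torus $\mathbb T=\mathbb R^3/(2\mathbb Z)^3$. The energy of a labeling of $\mathbb T$ is at least the sum of its energies on the eight copies of $\Omega$, with equality for reflected labelings. So the minimum on $\mathbb T$ is $8J^*$, and minimizers on $\Omega$ reflect to minimizers on $\mathbb T$. An $\varepsilon$-optimal labeling of $\mathbb T$ restricts to an $\varepsilon$-optimal labeling of $\Omega$.

**Lemma 2.** *For a minimizer on $\mathbb T$, a point $y\in\bar E_i$ and $r\le r_0$, we have $|E_i\cap B(y,r)|\ge(r/k)^3$. For a minimizer on $\Omega$ the bound is $(r/(2k))^3$.*

*Proof.* Let $m(r)=|E_i\cap B(y,r)|>0$. Give this set the label that shares the most interface with $E_i$ in the ball. For almost every $r$, minimality gives

$$\operatorname{Per}(E_i;B(y,r))\le(k-1)(m'+2\lambda m).$$

The isoperimetric inequality then yields $(36\pi)^{1/3}m^{2/3}\le km'+2k\lambda m$. Also $2k\lambda m\le m/r\le(4\pi/3)^{1/3}m^{2/3}$. Hence $km'\ge3m^{2/3}$, which integrates to the first bound. Folding $\mathbb T$ onto $\Omega$ is 1-Lipschitz and at most eight-to-one, which gives the second. ∎

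**Lemma 1.**

*Proof.* Suppose a minimizer $u$ has a point $y\in\bar E_i\cap B(z,r/3)$ with $i\ne l$. The weight in (2.1) is at least $r/3$ on $B(y,r/3)$. By Lemma 2 the integral in (2.1) is at least $(r/3)(r/(6k))^3=d_r$. Thus $J_{z,r,l}(u)\le J^*-\varepsilon d_r$, contrary to the hypothesis. ∎

**Theorem 2** (from Theorem 1).

*Proof.* The algorithm makes polynomially many calls at inverse-polynomial accuracy. Put $\Delta=J^*-\min J_{z,r,l}$. An accepted test has $\Delta\le0.95\,\varepsilon d_r$, so Lemma 1 gives (a).

Let $x$ be $\varepsilon$-determined with $l$ and $r$, and take a grid point $z$ with $|x-z|<r/3$. If $J(u)\le J^*+\varepsilon$, the integral in (2.1) is at most $r(r/(12k))^3\le d_r/2$. For every other $u$ it is at most 1, so $J_{z,r,l}(u)\ge J^*$. Hence $\Delta\le\varepsilon d_r/2$, and the test accepts. This proves (b).

Let $x$ be a density point of $A_l^*$. Choose a dyadic $r\le r_0$ with $|B(x,2r)\setminus A_l^*|<(r/(12k))^3$. Every minimizing sequence has a subsequence converging in $L^1$ to a minimizer. Therefore Definition 2 holds with this $r$ for all small $\varepsilon$, which proves (c). ∎

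### 5.2 Minimizers as Tie Sets

In Sections 5.2 and 5.3 we work on $\mathbb T$.

Let $p_1,\dots,p_q$, with $q\in\{2,3,4\}$, be the vertices of a regular simplex centered at the origin of $\mathbb R^3$. A *minimal cone* is the set where $\max_i\langle p_i,\cdot\rangle$ is attained at least twice. It is a plane, a Y-cone or a tetrahedral cone. Its *density*, the area inside the unit ball, increases with $q$.

Minimizers satisfy $\operatorname{Area}(u)\le\operatorname{Area}(v)+2\lambda|\{u\ne v\}|$ for all $v$, so they are almost-minimizing clusters. We use the following consequence of [15, Theorems 1.1, 2.1 and A]. It is stated there in $\mathbb R^3$ and, being local, applies on $\mathbb T$.

**Theorem A** (Taylor, David). *There are $\alpha\in(0,1)$, $\varepsilon_0,\rho_0>0$ and $C_0\ge1$, depending only on $k$ and $\lambda$, such that the following holds for the interface $M$ of every minimizer and every $x\in M$.*

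*(i) The density $\theta(x)=\lim_{r\to0}r^{-2}\mathcal H^2(M\cap B(x,r))$ exists. The sets $(M-x)/r$ converge locally in Hausdorff distance to a minimal cone of this density.*

*(ii) Let $r<\rho_0$ and $\mathcal H^2(M\cap B(x,r))\le(\theta(x)+\varepsilon_0)r^2$. Suppose that in $B(x,r)$ the set $M$ is within Hausdorff distance $\varepsilon_0r$ of a minimal cone centered at $x$, of density at most $\theta(x)$. Then in $B(x,r/C_0)$ the set $M$ coincides with the image of a minimal cone of density $\theta(x)$ under a diffeomorphism $\Phi$. Here $\Phi$ is defined on $B(0,2r/C_0)$, its image contains $B(x,r/C_0)$, $\Phi(0)=x$, and $\Phi$ and $\Phi^{-1}$ have $C^{1,\alpha}$ norm at most $C_0$.*

By (i), every point of $M$ has a chart as in (ii). Any two sectors of a minimal cone share a face, so the $q$ sectors carry distinct labels.

A *potential* is a map $g\in C^1(\mathbb T;\mathbb R^k)$. Write $g_{ij}=g_i-g_j$, and let $I_g(x)$ be the set of indices at which $g(x)$ is maximal. Define the sheets and their union by

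$$S_{ij}(g)=\{x:i,j\in I_g(x)\},\qquad\Sigma(g)=\bigcup_{i<j}S_{ij}(g).$$

We say that $g$ *represents* $u$ if $I_g(x)=\{i:x\in\bar E_i\}$ for all $x$. We call $g$ *regular* if at each $x$ the gradients $\nabla g_i(x)$, $i\in I_g(x)$, have equal positive pairwise distances.

**Lemma 3.** *Every sequence of minimizers $u^m$, for data $W^m\in\mathcal W_\lambda$, has a subsequence represented by potentials that are bounded in $C^{1,\alpha}$ and converge in $C^1$ to a regular potential.*

*Proof.* Pass to a subsequence with $W^m\to W$ uniformly and $u^m\to u$ in $L^1$. Then $u$ is a minimizer for $W$ and the total areas converge. By lower semicontinuity on open sets, the area measures of the interfaces $M^m$ converge weakly to that of $M$. By Lemma 2, every limit of points of $\bar E_i^m$ lies in $\bar E_i$.

*Junctions survive.* Let $x\in M$ have a chart $\Phi$ with labels $I$ and simplex vertices $p_i$, $i\in I$. For small $s>0$ consider the simplex $\operatorname{conv}\{sp_i:i\in I\}$. On the face spanned by $I'\subset I$ we have $\langle p_j,\cdot\rangle<0$ for $j\in I\setminus I'$. So the image of this face under $\Phi$ misses $\bar E_j$ for every label $j\notin I'$. For large $m$ it also misses $\bar E_j^m$, and is therefore covered by the sets $\bar E_i^m$, $i\in I'$.

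The Knaster–Kuratowski–Mazurkiewicz lemma now gives a point of $\bigcap_{i\in I}\bar E_i^m$ in the image of the simplex. Letting $s\to0$ slowly, we obtain such points $y_m\to x$. The cone of $M^m$ at $y_m$ has at least $|I|$ sectors, so its density is at least $\theta(x)$. It also follows that $M^m\to M$ in Hausdorff distance.

*Local potentials.* Choose $r$ so small that at $x$ the hypotheses of Theorem A(ii) hold with $\varepsilon_0/4$ for all radii up to $2r$. For large $m$ they then hold for $M^m$ at $y_m$ with radius $r$. This gives charts $\Phi_m$ with uniform bounds on a fixed ball about $x$.

On that ball, $u^m$ is represented by the functions $\langle p_i^m,\Phi_m^{-1}\rangle$ for the labels of the sectors and by $-1$ for all other labels. Here the $p_i^m$ are the vertices defining the cone of $\Phi_m$. The gradients belonging to the sectors are uniformly affinely independent. Near a point $x\notin M$, the labelings $u^m$ are eventually constant and we use a constant potential.

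*Gluing.* Take a finite cover by these balls and combine the local potentials with a fixed smooth partition of unity $\chi_a$. They have the same maximal indices at each point, so the combination represents $u^m$. It is bounded in $C^{1,\alpha}$. Along a subsequence the local potentials converge in $C^1$ to local potentials $\bar g^a$ representing $u$, with the same affine independence.

At $x\in M$, the blow-up of $M$ is the tie set of the linear functions $\langle\nabla\bar g_i^a(x),\cdot\rangle$, where $i$ runs over the maximal indices. Its faces meet at $120^\circ$ by Theorem A(i). Every triangle formed by these gradients is therefore equilateral. Thus $\nabla\bar g^a_{ij}(x)=\omega_a\nu_{ij}$, where the unit normals $\nu_{ij}$ depend only on $u$, and $\omega_a>0$ does not depend on $i,j$. Since $\bar g^a_{ij}(x)=0$, the glued limit satisfies $\nabla\bar g_{ij}(x)=(\sum_a\chi_a\omega_a)\nu_{ij}$. It is regular. ∎

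### 5.3 Convex Families of Partitions

**Definition 3.** *A* template *is specified by finitely many rational numbers, among them integers $D$ and $L$. For each $N\in\mathbb N$ it provides a rational polytope $Q_N$, labelings $u_z$ for $z\in Q_N$, and a linear map $\mu:Q_N\to[-1,1]^D$. Uniformly for $W\in\mathcal W_\lambda$ we require:*

*(T1) The function $z\mapsto J(u_z)+L|\mu(z)|^2$ is convex.*

*(T2) $Q_N$ is computable in time polynomial in $N$. Its diameter and the $C^{1,1}$ norms of $J(u_z)$ and $\mu(z)$ are polynomially bounded. Their values and gradients are computable to accuracy $\eta$ in time polynomial in $N$ and $1/\eta$.*

**Lemma 4.** *For every regular potential $\bar g$ there are a template and a $C^1$-neighborhood $\mathcal U$ of $\bar g$ with the following property. If $g\in\mathcal U\cap C^{1,\alpha}$ represents $u$, then for all $N$ and all $W\in\mathcal W_\lambda$,*

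$$\min_{z\in Q_N}J(u_z)\le J(u)+K'N^{-\alpha/2}.\tag{5.1}$$

*The constant $K'$ depends only on the template and on a bound for $\|g\|_{C^{1,\alpha}}$.*

*Proof.* If $\Sigma(\bar g)$ is empty, one constant labeling suffices. Assume it is not empty.

**Step 1: Charts.** Let $x\in\Sigma(\bar g)$, $I=I_{\bar g}(x)$ and $q=|I|\in\{2,3,4\}$. By regularity there is an affine map $\ell$ such that

$$\kappa^g=\big((g_i)_{i\in I},\ell\big),\qquad\text{with values in }(\mathbb R^I/\mathbb R\mathbf 1)\times\mathbb R^{4-q},$$

is a local diffeomorphism at $x$ for $g=\bar g$. For all $g$ that are $C^1$-close to $\bar g$, it maps a neighborhood $U$ of $x$ onto a fixed small ball about the origin, with uniform bi-Lipschitz bounds. Only indices in $I$ are maximal on $U$.

In these coordinates $\Sigma(g)$ is a fixed cone, invariant under the permutations of $I$. We divide it into *wedges*:

- for $q=4$, the twelve sets $\{-se_l-te_m:0\le s\le t\}$ with $l\ne m$,
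- for $q=3$, the three half-planes $\{(-se_l,t):s\ge0\}$,
- for $q=2$, the plane itself.

There are finitely many points with $q=4$. Give them charts with disjoint closures, and let $\Gamma$ be the closure of the union of the curves $s=t$ in these charts. The set $\Gamma$ meets the triple lines only at the points with $q=4$. We can therefore complete a finite cover of $\Sigma(\bar g)$ by charts $U_a$ such that those with $q=3$ stay away from $\Gamma$.

Fix $C^2$ cutoffs $\chi_a\ge0$, compactly supported in $U_a$, with sum 1 near $\Sigma(\bar g)$. All these properties persist for $g$ close to $\bar g$. The letters $c$ and $C$ denote positive constants depending only on $k$, $\lambda$ and the choices made so far.

By regularity, the common value $\omega=|\nabla\bar g_{ij}|$ on the sheets is a continuous positive function on $\Sigma(\bar g)$. Extend it to such a function on $\mathbb T$. Then make the following choices, each number being small in terms of everything before it.

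1. Choose $\delta>0$.
2. Choose smooth matrix fields $A_a$ within $\delta$ of $(D\kappa_a^{\bar g})^{-1}$ on $\operatorname{supp}\chi_a$, and smooth vector fields $\xi_i$ within $\delta$ of $\nabla\bar g_i/\omega$. Constants $K$ may depend on $\delta$ and on these fields as well.
3. Choose $\rho>0$, and then $\sigma>0$.

Let $\mathcal U$ be the $C^1$-ball of radius $\sigma$ about $\bar g$. Fix a trigonometric polynomial $g^0\in\mathcal U$ with rational coefficients. From now on $\kappa_a$, $\Gamma$, $S_{ij}$, $\Sigma$ and the open chambers $E_i$ refer to $g^0$, and $u^0$ is its labeling. The auxiliary functions can be taken piecewise polynomial, and all parameters rational. Gradients and norms of functions on $\Sigma$ are taken along the sheets.

**Step 2: Displacements determined by their normal parts.** A *cocycle* is a family $\varphi$ of Lipschitz functions $\varphi_{ij}=-\varphi_{ji}$ on $S_{ij}$ such that

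$$\varphi_{ij}+\varphi_{jl}+\varphi_{li}=0\quad\text{on }S_{ij}\cap S_{jl}.$$

In each chart we construct a continuous map $Z:\Sigma\cap U\to\mathbb R^I/\mathbb R\mathbf 1$ with

$$Z_i-Z_j=\varphi_{ij}\quad\text{on }S_{ij}.\tag{5.2}$$

On each wedge, $Z(y)$ will be a fixed linear combination of the values of $\varphi$ on the permutation orbit of $y$.

Take $q=4$ and fix $(s,t)$. The values of $Z$ at the twelve points $-se_l-te_m$ form a vector in $\mathcal X=(\mathbb R^4/\mathbb R\mathbf 1)^{12}$. The values of $\varphi$ form a vector in $\mathcal Y=\mathbb R^{12}$. The differences in (5.2) define a linear map $d:\mathcal X\to\mathcal Y$.

Wedges meet only where $s=0$ or $s=t$. Let $\mathcal X_0$ and $\mathcal X_1$ consist of the vectors that are single-valued when $s=0<t$ and when $s=t>0$, respectively. Let $\mathcal Y_0$ and $\mathcal Y_1$ consist of the possible values of cocycles in these two cases. Then $\mathcal X_0\cap\mathcal X_1$ consists of the constant vectors. The space $\mathcal Y_0\cap\mathcal Y_1$ consists of one number per sheet, subject to all four cocycle relations. Numbers satisfying all cocycle relations on an index set are differences $Z_i-Z_j$. Hence

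$$d\mathcal X=\mathcal Y,\quad d\mathcal X_0=\mathcal Y_0,\quad d\mathcal X_1=\mathcal Y_1,\quad d(\mathcal X_0\cap\mathcal X_1)=\mathcal Y_0\cap\mathcal Y_1.$$

Choose a right inverse of $d$ from $\mathcal Y_0\cap\mathcal Y_1$ into $\mathcal X_0\cap\mathcal X_1$. Extend it to $\mathcal Y_0$ with values in $\mathcal X_0$, to $\mathcal Y_1$ with values in $\mathcal X_1$, and then to all of $\mathcal Y$. Applying this one linear map for every $(s,t)$ defines a continuous $Z$. For $q=3$ only the pair $\mathcal X_0,\mathcal Y_0$ occurs. For $q=2$, (5.2) defines $Z$.

With $Z_a$ the map obtained in chart $a$, put

$$R\varphi=\sum_a\chi_aA_a(Z_a,0).$$

This is a continuous vector field on $\Sigma$, linear in $\varphi$. The permutations act by uniformly bi-Lipschitz maps, so for $p\in\{2,\infty\}$,

$$\|R\varphi\|_p\le C\|\varphi\|_p,\qquad\|\nabla R\varphi\|_p\le C\|\nabla\varphi\|_p+K\|\varphi\|_p.\tag{5.3}$$

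Moreover $\nabla\bar g_{ij}\cdot(D\kappa_a^{\bar g})^{-1}(Z,0)=Z_i-Z_j$. Let $b_{ij}$ be any vector fields on $S_{ij}$ with $|b_{ij}-\nabla\bar g_{ij}|\le\delta$. Then (5.2), its derivative and $\sum_a\chi_a=1$ give

$$\|b\cdot R\varphi-\varphi\|_p\le C\delta\|\varphi\|_p,\qquad\|b\cdot\nabla R\varphi-\nabla\varphi\|_p\le C\delta\|\nabla\varphi\|_p+K\|\varphi\|_p.\tag{5.4}$$

**Step 3: Convexity.** Let $\mathcal B_s$ be the set of cocycles with $\|\varphi\|_\infty\le\rho$ and $\|\nabla\varphi\|_\infty\le s\delta$. We work on $\mathcal B_{C_1}$, where $C_1\ge1$ depends only on the charts and cutoffs and is specified in Step 5.

For $\varphi\in\mathcal B_{C_1}$ put $X=R\varphi$. Nearby points of $\Sigma$ are joined within $\Sigma$ by paths of comparable length. By (5.3), $X$ therefore extends to $\mathbb T$ with Lipschitz constant $C\delta$ and supremum norm $C\rho$. So $\Psi=\mathrm{id}+X$ is a bi-Lipschitz homeomorphism, and $u_\varphi=u^0\circ\Psi^{-1}$ is a labeling.

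Let $\varphi$ and $\varphi+\psi$ lie in $\mathcal B_{C_1}$. Put $Y=R\psi$, $\Psi_t=\mathrm{id}+X+tY$ and $f(t)=J(u_{\varphi+t\psi})$. Orient $S_{ij}$ by $\nu_{ij}=\nabla g^0_{ij}/|\nabla g^0_{ij}|$, and $\partial E_i$ by its inner normal. Let $\partial_1,\partial_2$ be derivatives along an oriented orthonormal tangent frame.

By the homotopy formula for Lipschitz maps, the data term of $f$ has derivative

$$-\sum_i\int_{\partial E_i}W_i(\Psi_t)\;Y\cdot(\partial_1\Psi_t\times\partial_2\Psi_t).\tag{5.5}$$

The same formula shows that $u_\varphi$ does not depend on the extension of $X$. As $W$ is Lipschitz, (5.5) is Lipschitz in $t$ with constant $C(\|Y\|_2^2+\|Y\|_2\|\nabla Y\|_2)$.

The area term is $\sum_{i<j}\int_{S_{ij}}|\partial_1\Psi_t\times\partial_2\Psi_t|$. Expanding the integrand about the identity shows that its second derivative in $t$ is

$$|\nu_{ij}\cdot\nabla Y|^2+2\,\nu_{ij}\cdot(\partial_1Y\times\partial_2Y)+O(\delta)|\nabla Y|^2.\tag{5.6}$$

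The middle term is controlled by the $120^\circ$ condition. For small $\sigma$ we have $|\nu_{ij}-(\xi_i-\xi_j)|\le3\delta$ on $S_{ij}$. Furthermore,

$$\sum_{i<j}\int_{S_{ij}}(\xi_i-\xi_j)\cdot(\partial_1Y\times\partial_2Y)=\sum_i\int_{\partial E_i}\xi_i\cdot(\partial_1Y\times\partial_2Y).$$

Each $\partial E_i$ is a closed Lipschitz surface. Stokes' theorem for the form $\xi_i\cdot(Y\times dY)$ bounds the absolute value of the right-hand side by $K\|Y\|_2\|\nabla Y\|_2$.

Apply (5.4) with $b_{ij}=\nabla g^0_{ij}$ to the first term of (5.6), and (5.3) to all the others. For almost every $t$ this gives

$$f''(t)\ge(c-C\delta)\|\nabla\psi\|_2^2-K\|\psi\|_2\|\nabla\psi\|_2-K\|\psi\|_2^2.$$

For small $\delta$, and with new constants,

$$f''(t)\ge c\|\nabla\psi\|_2^2-K\|\psi\|_2^2,\qquad|f''(t)|\le K\|\psi\|_{H^1}^2.\tag{5.7}$$

Enumerate as $\mu_1,\mu_2,\dots$ the integrals of the $\psi_{ij}$ over $S_{ij}$ against the real trigonometric monomials. There are $D$ and $L$ such that all cocycles satisfy

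$$K\|\psi\|_2^2\le c\|\nabla\psi\|_2^2+L\sum_{s\le D}\mu_s(\psi)^2.$$

Otherwise Rellich's theorem would give a limit of norm 1 all of whose moments vanish, which is impossible. With $\mu=(\mu_1,\dots,\mu_D)$, (5.7) shows that $J(u_\varphi)+L|\mu(\varphi)|^2$ is convex on $\mathcal B_{C_1}$. Rescaling $\mu$ and enlarging $L$ puts the values of $\mu$ in $[-1,1]^D$.

**Step 4: Every nearby partition is reached.** Let $g\in\mathcal U\cap C^{1,\alpha}$ represent $u$. Define

$$(T\varphi)_{ij}=\varphi_{ij}-g_{ij}\circ(\mathrm{id}+R\varphi).$$

This is a cocycle, because $R\varphi$ is single-valued and $g_{ij}+g_{jl}+g_{li}=0$.

On $\mathcal B_1$ the displacements are at most $C\rho$. The gradient of $g_{ij}$ at a displaced point is thus within $\delta$ of $\nabla\bar g_{ij}$ at the original point. The mean value formula and (5.4) give

$$\|T\varphi-T\varphi'\|_\infty\le C\delta\|\varphi-\varphi'\|_\infty.$$

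Also $\|T0\|_\infty\le4\sigma$, since $g^0_{ij}=0$ on $S_{ij}$. With $b_{ij}=\nabla g_{ij}\circ(\mathrm{id}+R\varphi)$ we have

$$\nabla T\varphi=(\nabla\varphi-b\cdot\nabla R\varphi)-b^{\mathrm{tan}}.\tag{5.8}$$

Since $\nabla g^0_{ij}$ is normal to $S_{ij}$, the tangential part satisfies $|b_{ij}^{\mathrm{tan}}|\le|b_{ij}-\nabla g^0_{ij}|\le\delta/2$ for small $\rho$ and $\sigma$. Hence

$$\|\nabla T\varphi\|_\infty\le C\delta^2+K\rho+\delta/2\le\delta,\qquad\|T\varphi\|_\infty\le C\delta\rho+4\sigma\le\rho.$$

So $T$ is a contraction of $\mathcal B_1$ in the supremum norm. Let $\varphi^*$ be its fixed point and $\Psi$ the associated homeomorphism.

We claim that $u_{\varphi^*}=u$. Set the distance to an empty set equal to 1. Then

$$g^0_{ij}\ge c\operatorname{dist}(\cdot,S_{ij})\quad\text{on }E_i.\tag{5.9}$$

Indeed, if $x\in E_i$ and $g^0_{ij}(x)$ is below a small constant, then $x$ lies well inside a chart containing the labels $i$ and $j$. Raising the $j$-th chart coordinate by $g^0_{ij}(x)$ reaches $S_{ij}$. For the remaining $x$, (5.9) is trivial.

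The function $g_{ij}\circ\Psi-g^0_{ij}$ vanishes on $S_{ij}$, and its supremum norm and Lipschitz constant are at most $C\delta$. By (5.9), $g_{ij}\circ\Psi>0$ on $E_i$ for every $j\ne i$. Thus $u=i$ almost everywhere on $\Psi(E_i)$, which proves the claim.

We also need some regularity of $\varphi^*$. Let $[\nabla\varphi]_\alpha$ be the $\alpha$-Hölder seminorm with respect to the lengths of curves in a sheet that avoid $\Gamma$ and the triple lines. A short such curve meeting $\operatorname{supp}\chi_a$ stays in one wedge. By the choice of charts, its permuted copies avoid $\Gamma$ and the triple lines too.

In (5.8), the permuted values of $\nabla\varphi$ have coefficients of size $C\delta$. These coefficients and all remaining terms have Hölder norms bounded in terms of the fixed choices and $\|g\|_{C^{1,\alpha}}$. Therefore

$$[\nabla T\varphi]_\alpha\le C\delta[\nabla\varphi]_\alpha+K'.$$

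Iterating from $\varphi=0$ and passing to the limit gives $[\nabla\varphi^*]_\alpha\le2K'$.

**Step 5: Discretization.** Triangulate the wedges regularly with mesh $h=h_0/N$, consistently along common edges. In chart $a$ keep the triangles that meet $\kappa_a(\operatorname{supp}\chi_a)$. They lie inside the chart if $h_0$ is small.

A point $z\in Q_N$ lists the nodal values of one piecewise linear cocycle $\varphi_a$ per chart. We require $|\varphi_a|\le\rho$ and bound the differences along mesh edges by $C\delta h$. Here $C$ is so large that the nodal values of every element of $\mathcal B_1$ qualify. Then

$$\varphi_z=\sum_a\chi_a\,\varphi_a\circ\kappa_a$$

lies in $\mathcal B_{C_1}$ for a constant $C_1$ depending only on the charts and cutoffs, since $\rho\le\delta$. Put $u_z=u_{\varphi_z}$ and $\mu(z)=\mu(\varphi_z)$.

Step 3 gives (T1) and the derivative bounds in (T2). Values and gradients are given by the area integral, by (5.5) and its integral in $t$, and by the data term of the fixed labeling $u^0$. The integrands are Lipschitz, with polynomially bounded constants, on polynomially many pieces with piecewise smooth boundaries. Riemann sums therefore evaluate them as (T2) requires.

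Let $z$ consist of the nodal values of $\varphi^*$. The interpolation error is $O(h)$ in value. In gradient it is $O(h^\alpha)$, except on the triangles meeting $\Gamma$. These have total area $O(h)$, and the error is bounded there. Hence $\|\varphi_z-\varphi^*\|_{H^1}=O(h^{\alpha/2})$. By the area formula, (5.5) and (5.3), $J(u_\varphi)$ is Lipschitz on $\mathcal B_{C_1}$ in the $H^1$ norm. This proves (5.1). ∎

**Theorem 1.**

*Proof.* Say that a pair consisting of a template and an integer $K'$ *captures* a minimizer if (5.1) holds for it. The construction in Lemma 4 produces countably many pairs. Enumerate them.

Finitely many pairs capture all minimizers for all data in $\mathcal W_\lambda$. Otherwise, choose for each $m$ a minimizer $u^m$ captured by none of the first $m$ pairs. By Lemmas 3 and 4, a single pair captures infinitely many of the $u^m$, a contradiction. We build such a finite list into the algorithm.

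For each pair in the list, choose $N=O(\varepsilon^{-2/\alpha})$ with $K'N^{-\alpha/2}\le\varepsilon/4$. Choose a grid of $O(\varepsilon^{-D/2})$ points $\tau$ such that every $y\in[-1,1]^D$ has a grid point with $L|y-\tau|^2\le\varepsilon/4$. For each $\tau$ minimize

$$J(u_z)+L|\mu(z)-\tau|^2,\qquad z\in Q_N,\tag{5.10}$$

to accuracy $\varepsilon/8$. This function is convex by (T1). By (T2), the conditional gradient method with inexact gradients [8] does this in polynomial time.

Every value of (5.10) is at least the energy of a labeling. For a pair that captures a minimizer and a suitable $\tau$, the minimum of (5.10) exceeds the optimal energy by at most $\varepsilon/2$. Evaluate all results within $\varepsilon/8$ and return the best one. Restriction to $\Omega$, as in Section 5.1, completes the proof. ∎

### 5.4 Hardness of the Voxel Model

**Theorem 3.**

*Proof.* We reduce from not-all-equal (NAE) 3-satisfiability with constants.

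**Step 1: Calibrated data.** Let $V_l$ be $C^2$ vector fields with components $V_l^d\in[-\frac12,\frac12]$. Let $V_l^d$ vanish on the two faces of $\Omega$ normal to $e_d$. For $W_l=\operatorname{div}V_l$, integration by parts gives

$$J_1(u)=\sum_{l,d}\int_\Omega\Big(\tfrac12|D_d\mathbf 1_{E_l}|-V_l^d\,D_d\mathbf 1_{E_l}\Big)\ge0.\tag{5.11}$$

Thus a line in direction $e_d$ is charged $\frac12-V_l^d$ when it *enters* label $l$, and $\frac12+V_l^d$ when it *leaves* it.

**Step 2: A family of voxel labelings.** Let $t$ be even and $n=8t$. We use voxel units, indexing the voxels by $x\in[-5t,3t)^3\cap\mathbb Z^3$. Labels and directions are read modulo 3.

Put $f(z)=z$ for $0\le z<t$, and $f(z)=t\lfloor z/t\rfloor$ otherwise. The *base label* of $x$ is the index $i$ maximizing $f(x_i)$. Ties at a value $z\in[0,t)$ are broken by a freely chosen linear order $\pi_z$ of the labels, and other ties by a fixed order. In direction $e_d$, label $d$ is then only entered and the other labels are only left. Call these events *standard*.

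Let $b_z^i=1$ if $i$ beats $i+1$ in $\pi_z$, and $b_z^i=0$ otherwise. The triples $(b_z^1,b_z^2,b_z^3)$ that occur are exactly those that are not all equal. The *column*

$$\{x_i=x_{i+1}=z,\ -3t\le x_{i+2}<z\}$$

has label $i$ exactly when $b_z^i=1$.

We attach a *page* below each of the three families of columns. We describe page 1. The others arise by cyclic permutation.

First change label 2 to label 3 wherever $x_1\ge-t/2$, $x_2<3t/2$ and $x_3<-3t$. Then overwrite the voxels with $0\le x_1,x_2<t$ and depth $h=-3t-x_3\ge1$. Such a voxel gets label 1 if its *level* $x_1-x_2-h$ is nonnegative, and label 3 otherwise.

For $y\ge0$, $h\ge1$ and $y+h<t$, the *node* $(y,h)$ consists of the two voxels

$$(y+h,\;y,\;-3t-h)\quad\text{and}\quad(y+h-1,\;y,\;-3t-h).$$

Their levels are $0$ and $-1$. Two nodes contain adjacent voxels exactly when they are neighbors in the square grid of pairs $(y,h)$. Node $(z,1)$ touches the end of column $z$.

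A *net* is a connected set of nodes. Different nets must be disjoint and nonadjacent. Each net has a value, and all its voxels get label 1 if the value is 1 and label 3 otherwise. A net containing $(z,1)$ must have the value $b_z^1$.

Steps in the directions $e_1$, $-e_2$ and $e_3$ raise the level by one. Inside the page such a step never passes from label 1 to label 3, since that would require two adjacent nets. No step in direction $e_3$ from depth 1 to depth 0 leaves label 1.

All changes for page 1 lie in $Q=[-t,2t]^2\times[-5t,-3t]$. Within distance $t/2$ of $Q$, the base labeling uses only labels 1 and 2 and does not depend on $x_3$. The other pages are farther away. The nonstandard events are as follows.

| Direction | Nonstandard event | Location | Opposite event within $t/2$ of $Q$ |
|---|---|---|---|
| $e_1$ | 3 is entered | $Q\cap\{x_1=-t/2\}$ | only at $x_1\ge0$ |
| $e_2$ | 3 is entered | $Q\cap\{x_2\le t\}$ | only at $x_2=3t/2$ |
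| $e_3$ | 3 is left, 1 or 2 is entered | $Q$ | none |

All events in direction $e_d$ occur at $-4t\le x_d\le2t$.

Start from $V_d^d=\frac12$ and $V_l^d=-\frac12$ for $l\ne d$. Reverse the sign of the relevant components on the sets in the table and on their cyclic images, interpolating within distance $t/4$. Finally let $V_l^d$ decay to zero for $x_d$ outside $[-4t,2t]$. After rescaling to $\Omega$, these can be taken to be fixed piecewise polynomial $C^2$ fields, independent of $n$. Every labeling of the family has energy zero in (5.11).

**Step 3: Encoding the formula.** Scan the even positions $z$ in increasing order, keeping a stack of open nets on each page. A bit $b_z^i$ may be attached to the top net of page $i$, or may open a new net. Bits may also be prescribed, and the top net may be closed at any time.

Draw a net with first and last positions $z'$ and $z''$ as a horizontal segment at depth $z''-z'+1$, with vertical segments up to its attachments. The stack discipline makes different nets nonadjacent.

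Attach the top nets of two pages at two successive positions, and prescribe the third bit to be 0 and then 1. The NAE condition forces the two nets to have opposite values. Combining such steps, we can copy, negate or move a top value with $O(1)$ positions.

For a formula of size $m$, create all literal occurrences on one stack. Sort them by clause with a binary radix sort that uses the other two stacks. Then bring the three literals of each clause to the tops of the three stacks and attach them at one position. In total $t=O(m\log m)$ suffices. The consistent choices of bits and net values yield exactly the satisfying assignments.

**Step 4: Enforcing the encoding.** The *core* of a voxel is the concentric cube of half its side length. The *tube* of two adjacent voxels is the convex hull of their cores.

For page $i$, *tie* all adjacent voxels within a column, within a net, and at an attachment of a column to a net. For each tie in direction $e_d$, multiply $V_i^d$ by $1-n^{-2}\beta$. Here $\beta$ is a piecewise polynomial $C^2$ bump with values in $[0,1]$. It equals 1 on the tube and vanishes on every voxel face except the common one.

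Prescribe a bit $b_z^i$ by forbidding labels at the top voxel of its column: label $i$ for the value 0, and the other two labels for the value 1. For a forbidden label $l$, add to $W_l$ a bump of height $n^{-2}$ that is constant on the core and supported in the voxel.

The bumps have bounded overlap and second derivatives $O(n^2)$ on $\Omega$. So $W\in\mathcal W_{\lambda_0}$ for an absolute constant $\lambda_0$. We still have $J_1\ge0$, and a satisfying assignment still gives a voxel labeling of energy zero.

Conversely, let $u$ be any labeling. Sample it in all voxels at one common offset, chosen uniformly in the core. Call the sample *bad* if one of the following holds:

- A forbidden label occurs.
- Exactly one voxel of a tie for page $i$ has label $i$.
- A label $l\ne d$ is entered in passing from $(z,z,z)-e_d$ to $(z,z,z)$, for some $0\le z<t$.

In the last two cases, one-dimensional slicing of BV functions shows that the segment between the two sample points almost surely contains a jump of charge at least $n^{-2}/2$. On $\Omega$, tubes have cross-section $(2n)^{-2}$ and cores have volume $(2n)^{-3}$. Parallel tubes overlap at most twice. Markov's inequality gives

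$$\Pr[\text{bad}]\le16n^5J_1(u).\tag{5.12}$$

In a sample that is not bad, read $b_z^i$ as the indicator of label $i$ on the corresponding column. These bits respect all nets and prescriptions. If $(z,z,z)$ has label $l$, then so do its predecessors in both directions $d\ne l$. Hence $b_z^l=1$ and $b_z^{l-1}=0$, so the NAE condition holds. The sample therefore encodes a satisfying assignment.

For an unsatisfiable formula every sample is bad, and (5.12) gives (ii). This proves NP-hardness and excludes the analogue of Theorem 1.

**Step 5: Persistency.** Add a new variable $y$ to every clause of a CNF formula $\phi$, and convert the result to NAE form with constants in the standard way. It is always satisfiable with $y=1$. It is satisfiable with $y=0$ exactly when $\phi$ is satisfiable. In particular $\min J_1=0$. Let $v$ be a voxel of a net on page 1 that carries $y$.

If $\phi$ is satisfiable, there are optimal voxel labelings with label 1 at $v$ and others with label 3. No sound method labels the center of $v$.

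If $\phi$ is unsatisfiable, every sample that is not bad has label 1 at $v$. All optimal voxel labelings then have this label, which proves coNP-hardness. By (5.12), every $u$ with $J_1(u)\le\varepsilon$ differs from 1 on at most a fraction $16n^5\varepsilon$ of the core of $v$. We may assume that $n$ is large. Taking a dyadic $r\in[1/(16n),1/(8n)]$, we see that the center of $v$ is $\varepsilon$-determined for $\varepsilon=cn^{-5}$, where $c>0$ is an absolute constant.

A polynomial-time algorithm satisfying Theorem 2(a) and (b) for $J_1$ would therefore decide satisfiability. ∎
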